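\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{geometry}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\E}{\mathbb E}
\newcommand{\cM}{\mathcal M}
\newcommand{\cK}{\mathcal K}
\newcommand{\pf}{\noindent Proof: }
\newcommand{\fin}{\hfill$\Box$\medskip}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{pro}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defi}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}

\title{The non revealing values of Markov chain games with incomplete information}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study zero-sum repeated games with public actions in which each player privately observes one of two independent, uncontrolled, finite Markov chains. Gensbittel and Renault proved that the limit value solves the Mertens-Zamir system associated to a ``non revealing limit value'', and we ask which functions can play this role. Assume that the chains are recurrent and aperiodic, and that the transition matrix of Player 1 is rational and has a large enough rank on each recurrence class. We prove that every sufficiently smooth function of the probabilities of the classes, whose first $n$ digits can be computed in space $o(\sqrt n)$, is exactly the non revealing limit value of a finite game with rational payoffs. The required rank and smoothness depend only on the number of classes. In particular, with lack of information on one side and any rational, irreducible and aperiodic chain of large enough rank, the value can be $\pi$ or $\zeta(3)$, and no algorithm decides from the payoffs whether it is positive. We also answer a question of Gensbittel and Renault: for payoffs in $[-1,1]$, the best Lipschitz constant for the $T$-stage non revealing values is $2$.

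\medskip
\noindent{\it Key words:} repeated games; incomplete information; Markov chain; non revealing game; Mertens-Zamir system; undecidability.
\end{abstract}

\section{Introduction}

In the repeated games of Aumann and Maschler \cite{AM}, the limit value is obtained in two steps. One first computes the value $u$ of the game where private information is not used. One then takes the concave hull of $u$ if a single player is informed, or solves the functional equations of Mertens and Zamir \cite{MZ} if both are. The first step is elementary, since $u$ is the value of a matrix game. It is a semi-algebraic function of the initial probabilities. Every polynomial can be obtained as such a function $u$ (see \cite{MZ} and \cite[Chapter VI]{MSZ}).

Renault \cite{R} allowed the state observed by Player 1 to follow a Markov chain (see also Neyman \cite{Ney}), and Gensbittel and Renault \cite{GR} treated the case where each player observes his own chain. The second step is unchanged. But $u$ is replaced by the limit value $\hat v$ of a dynamic game, in which a player may reveal anything except the recurrence class of his chain. It is stressed in \cite{GR} that this characterization is hard to turn into a computation. For a two-state example of Renault, H\"orner {\it et al.} \cite{HRSV} found the value in part of the range of the transition parameter. Bressaud and Quas \cite{BQ} extended this part, and showed that the strategy involved is not always optimal. These works leave open the possibility that $\hat v$ has some finite description which has not been found yet.

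We show that in general it has none, by proving a converse to the theorem of \cite{GR}. Fix recurrent aperiodic chains, that of Player 1 being rational and of large enough rank on each class. Take any sufficiently smooth function $f$ of the probabilities of the classes, computable to $n$ digits in space $o(\sqrt n)$. Then there are rational payoffs for which $\hat v=f$. The equality is exact, $f$ need not be concave or convex, and the action sets do not depend on $f$. The chain is not designed for the purpose, and may be arbitrarily close to an i.i.d. sequence within each class. Some condition of computability is needed, since there are countably many games with rational data. Some condition on the rank is needed too, since $\hat v$ is semi-algebraic when all the classes of both chains have rank one. The rank we require is very large, and the theorem does not apply to the two-state example of Renault.

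The result is new even for an irreducible chain and one informed player, where $\hat v$ is a number and equals the value. This may be compared with finite stochastic games with rational data. Their limit values are algebraic \cite{BK}, and all real algebraic numbers occur \cite{AC}. Definability of values in o-minimal structures is studied in \cite{BGV}, and we will see that it fails for finite Markov chain games. Undecidability is known when the players {\it control} a hidden state, see Madani {\it et al.} \cite{MHC}, and Chatterjee {\it et al.} \cite{CLSZ1,CLSZ2} under ergodicity and Doeblin conditions. Their constructions use transitions which depend on the actions. Here the chain is exogenous, the players receive no signal besides their own state and the actions, and only the stage payoffs are at our disposal.

Our second result concerns the $T$-stage non revealing values. They are proved in \cite{GR} to be $3$-Lipschitz when payoffs lie in $[-1,1]$, and the authors ask for a simpler argument and for a better constant. A short coupling gives the constant $2$, and an example shows that it is optimal.

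Section 2 presents the model and the results, and section 3 the classical tools we use. Section 4 gives three examples and describes the proof. In section 5 we show that non revealing games can simulate a class of linear control problems, and in section 6 we describe functions which are values of such problems. Section 7 lists open questions. The longer proofs are in section 8.

\section{Model}

The sets of states $K,L$ and the sets of actions $I,J$ are finite, and the payoff function is $g:K\times L\times I\times J\to\R$. Two independent Markov chains $(k_t)_{t\ge1}$ and $(l_t)_{t\geq 1}$ have transition matrices $M$ and $N$, and initial laws $p\in\Delta(K)$ and $q\in\Delta(L)$, written as row vectors. At stage $t$, Player 1 learns $k_t$ and Player 2 learns $l_t$. They then choose simultaneously $i_t\in I$ and $j_t\in J$. The actions are announced, and the payoff $g(k_t,l_t,i_t,j_t)$ of Player 1 is not. We write $h_t=(i_1,j_1,\dots,i_t,j_t)$. The expected average payoff over $T$ stages under strategies $\sigma,\tau$ is $\gamma_T^{p,q}(\sigma,\tau)$, and the value is $v_T(p,q)$.

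In all the paper, both chains are aperiodic and have no transient state. Their recurrence classes are $K(1),\dots,K(R)$ and $L(1),\dots,L(S)$. The invariant law on $K(r)$ is $p^*(r)$, and $\lambda(p)^r=\sum_{k\in K(r)}p^k$. We define $\lambda(q)$ in the same way, and put
\[d=R+S-2,\qquad x(p,q)=\big(\lambda(p)^1,\dots,\lambda(p)^{R-1},\lambda(q)^1,\dots,\lambda(q)^{S-1}\big)\in[0,1]^d.\]

\begin{defi}
A strategy $\sigma$ is non revealing at $p$ if, for all $q$, $\tau$ and $t$, the history $h_t$ is independent of the recurrence class of $k_1$. The definition for Player 2 is symmetric.
\end{defi}

This restates the definition of \cite[section 5]{GR}. We use the following results, stated there for payoffs in $[-1,1]$ and extended by scaling.

\begin{thm}[\cite{GR}]\label{thmGR}
The $T$-stage game restricted to non revealing strategies has a value $\hat v_T(p,q)$. The limit $\hat v=\lim_T\hat v_T$ exists, is continuous, and depends only on $x(p,q)$. The limit $v=\lim_Tv_T$ exists, and is the unique continuous solution $MZ(\hat v)$ of
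\[w=\mathrm{vex}_{II}\max(w,\hat v),\qquad w=\mathrm{cav}_I\min(w,\hat v),\]
where $\mathrm{cav}_I$ is the concave hull in $p$ and $\mathrm{vex}_{II}$ is the convex hull in $q$.
\end{thm}

In particular $v=\hat v$ whenever $\hat v$ is concave in $p$ and convex in $q$.

\begin{defi}
A function $f:[0,1]^d\to\R$ is computable in space $o(\sqrt n)$ if some Turing machine, given $n$ in unary and a point $x$ whose coordinates are multiples of $2^{-n}$, outputs an integer at distance at most $1$ from $2^nf(x)$ and uses $o(\sqrt n)$ work cells. The input tape is read-only and the output tape is write-only. For $d=0$, $f$ is a real number.
\end{defi}

Iterated sums, iterated products and quotients of integers can be computed in logarithmic space \cite{HAB}. Summing the usual series, one sees that the definition covers $\pi$, $e$, $\zeta(3)$, and the functions $\exp$, $\sin$ and $\log(1+x)$. Our main result is the following.

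\begin{thm}\label{main}
For each $d\ge0$ there are integers $D(d)$ and $\kappa_0(d)$ with the following property. Let $M$ and $N$ be recurrent and aperiodic, with $R+S-2=d$. Assume that $M$ has rational entries, and that its restriction to each recurrence class has rank greater than $D(d)$.

Then there are finite action sets $I$ and $J$ such that, for every $f:[0,1]^d\to\R$ of class $C^{\kappa_0(d)}$ and computable in space $o(\sqrt n)$, some rational payoff function $g$ gives
\[\hat v(p,q)=f(x(p,q))\qquad\text{for all }(p,q)\in\Delta(K)\times\Delta(L).\]
The limit value of this game is $MZ(f\circ x)$.
\end{thm}

The rank condition holds as soon as each class has more than $D(d)$ states and $M$ is invertible. For example, the chain may stay put with a small rational probability, and be redrawn uniformly in its class otherwise. In the two corollaries below $L$ is a singleton, so only Player 1 is informed.

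\begin{cor}\label{cor1}
Let $M$ be rational, irreducible and aperiodic, of rank greater than $D(0)$. There are finite action sets such that:

(a) every real number computable in space $o(\sqrt n)$ is the limit value for some rational payoff function;

(b) no algorithm decides, given a rational payoff function, whether the limit value is positive.
\end{cor}

\begin{cor}\label{cor2}
Let $M$ be rational, recurrent and aperiodic, with two classes, each of rank greater than $D(1)$. There is a single finite game with this chain and rational payoffs such that:

(a) no algorithm decides, given rational $p$ and $\theta$, whether $v(p)>\theta$;

(b) computing $v(p)$ within $2^{-n}$, given a rational $p$ and $n$ in unary, is PSPACE-hard;

(c) $v$ is not definable in any o-minimal expansion of the real field.
\end{cor}

None of the three properties of Corollary \ref{cor2} is available from the formula of Aumann and Maschler, whose limit values are semi-algebraic. Our second result needs no assumption on the rank. We write $\|\cdot\|$ for the $L^1$-norm.

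\begin{thm}\label{lip}
Let the chains be recurrent and aperiodic, and $|g|\le1$. For all $T,p,p',q$,
\[|\hat v_T(p,q)-\hat v_T(p',q)|\le\|p-p'\|+\|\lambda(p)-\lambda(p')\|\le2\|p-p'\|,\]
and the symmetric bound holds in $q$. For each $T$, no constant smaller than $2$ is valid for all such games.
\end{thm}

\section{Preliminaries}

We use the splitting procedure of \cite{AM}. Let $b=\sum_m\alpha_mp_m$ be a convex combination of probabilities on a finite set, and let $k$ have law $b$. If a message $m$ is drawn with probability $\alpha_mp_m^k/b^k$, then the conditional law of $k$ given $m$ is $p_m$. Our strategies will use private randomization with memory, and Kuhn's theorem turns them into behavior strategies.

We use freely the standard rule for composing space-bounded computations, in which the digits of intermediate results are recomputed on demand. Thus a fixed number of arithmetic operations, and of calls to machines working in space $o(\sqrt n)$, on integers with $O(n)$ digits, can be carried out in space $o(\sqrt n)$.

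A {\it bounded formula} is built from polynomial inequalities with integer coefficients, using Boolean connectives and quantifiers $\exists z\le Q$, $\forall z\le Q$. The variables range over $\N$, and $Q$ is a polynomial with nonnegative integer coefficients in the other variables. The relations defined by bounded formulas are those of the linear time hierarchy (Bennett \cite{Ben}, Wrathall \cite{Wr}, see \cite[Theorem V.2.16]{HP}). We only need the following part of this result.

\begin{thm}\label{bounded}
If a relation between a fixed number of nonnegative integers is decided by a multitape Turing machine in time linear in their binary length, then it is defined by a bounded formula.
\end{thm}

\section{Examples and overview of the proof}\label{secex}

\noindent{\bf Example A: classes of rank one.} Assume that both chains are i.i.d. within each class, and start from invariant laws $(p,q)$. Under non revealing strategies, the beliefs are again $(p,q)$ at the beginning of every stage. Hence $\hat v(p,q)=\hat v_1(p,q)$, and $\hat v$ is semi-algebraic by the Tarski-Seidenberg theorem.

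\medskip
\noindent{\bf Example B: two states on each side.} Let $M$ be rational, irreducible and aperiodic on two states, with rank $2$. Let $N$ be the identity on two states, so that $x=q^1$. Consider the following problem for one decision maker. A number evolves by $y_{t+1}=(y_t+2e_t)/3$, where the $e_t$ are fair bits. At step $t$ he chooses $a_t\in\{-1,1\}$ and receives $a_t(\zeta_t-y_t)$, where $\zeta_t$ is a fresh bit with mean $x$. His best expected reward at this step is $|x-y_t|$. His long-run value is thus $\E|x-X|$, where $X$ has the Cantor distribution.

Proposition \ref{simul} below gives rational payoffs for which this function is $\hat v$. It is convex, so it is also $v$. Up to an affine change, the derivative of the limit value is the Cantor function.

\medskip
\noindent{\bf Example C: the constant 2.} Let $K$ have the three classes $\{a,b\}$, $\{c,c'\}$ and $\{o\}$. In the first two classes the state switches with probability $\delta\in(0,1)$ at each stage. The sets $L$ and $J$ are singletons, and $I=\{0,1\}$. The payoff is $1$ if Player 1 plays $1$ in state $a$ or $c$, or plays $0$ in state $b$ or $c'$. It is $-1$ in all other cases. Listing the states in the order $a,b,c,c',o$, put
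\[p=\tfrac12(\varepsilon,1-\varepsilon,\varepsilon,1-\varepsilon,0),\qquad p'=\tfrac12(0,1-\varepsilon,\varepsilon,1-\varepsilon,\varepsilon).\]
Then $\|p-p'\|=\varepsilon$. At $p$, always playing the winning action is non revealing, so $\hat v_T(p)=1$.

At $p'$, fix a non revealing strategy and a stage $t\le T$. Action $1$ has the same probability $u$ in all the classes. The probability of losing is at least $u-T\delta$ in the first class, at least $|u-\varepsilon|-T\delta$ in the second, and $1$ in the third. In total it is at least $\varepsilon(1-\varepsilon)/2+\varepsilon/2-T\delta$. Hence
\[\hat v_T(p)-\hat v_T(p')\ge2\varepsilon-\varepsilon^2-2T\delta.\]
Taking $\delta=\varepsilon^2$ and letting $\varepsilon\to0$ proves the last assertion of Theorem \ref{lip}.

\subsection*{Overview of the Proof}

The first half of the proof shows that a non revealing game can simulate a control problem with affine contracting dynamics, as in example B. The state $y$ of this problem cannot be stored in the Markov chain, which ignores the actions. We make it part of the {\it action} of Player 2, and we must prevent her from changing it between two stages. Player 1 does this by revealing a little about his current state. He thereby shifts the public belief on the next state in a direction of his choice, and this shift acts as a linear bet against any change of $y$. The rank of $M$ gives the number of directions available.

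If Player 2 updates $y$ correctly, all the bets cancel. If Player 1 bets the gradient of his continuation reward, she gains nothing by updating it incorrectly. The bets are stated relative to the last message of Player 1, which Player 2 is induced to repeat by a quadratic scoring rule \cite{Brier}. The use of a rank condition to support side bets is reminiscent of Cr\'emer and McLean \cite{CM}.

The second half constructs a control problem with value $f(x)$. We write $f$ as a series indexed by dyadic cubes, with coefficients in $\{0,1\}$. Chance selects a term. The controller announces its coefficient, and has to defend his answer against random challenges. Here we use the halving argument of Savitch \cite{Sav}, in the form of a game \cite{CKS}, with chance as the opponent as in Papadimitriou \cite{Pap}. The final test is a polynomial equation, and polynomials of affinely updated variables evolve linearly. A false answer at level $j$ is detected with probability at least $2^{-O(j)}$, where the constant does not depend on $f$. If $f$ is smooth enough, the terms of level $j$ are small enough for a lie never to be profitable.

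\section{Non revealing games and linear control problems}

\begin{defi}\label{deflin}
A linear problem with parameter $x\in[0,1]^d$ is given by:
\begin{itemize}
\item a dimension $D\ge1$, a finite set of controls $A$, and a list of biases $\pi_1,\dots,\pi_\nu$, each being either $1/2$ or one of the coordinates of $x$;
\item for each $a\in A$ and $e\in\{0,1\}^\nu$, affine maps with rational coefficients $F_{a,e}:\R^D\to\R^D$ and $G_{a,e}:\R^D\to\R$.
\end{itemize}
Each $F_{a,e}$ must send $Y=[-1,1]^D$ into itself and be $\frac34$-Lipschitz for the sup norm. The data of the first item are called the format of the problem.
\end{defi}

In state $y$, the controller chooses $a$. Then independent bits $e=(e^1,\dots,e^\nu)$ with means $\pi_1,\dots,\pi_\nu$ are drawn and shown to him. He receives $G_{a,e}(y)$, and the next state is $F_{a,e}(y)$. His best total reward in $T$ steps satisfies $V_0=0$ and
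\[V_{T+1}(y)=\max_{a\in A}\E_e\big[G_{a,e}(y)+V_T(F_{a,e}(y))\big].\]
We say that the problem has value $u$ if $V_T(0)/T\to u(x)$ for all $x\in[0,1]^d$.

A {\it plan} selects each control as a function of the previous bits. Let $C_0$ be a Lipschitz constant of all the $G_{a,e}$ for the sup norm. The expected total reward of a plan is affine in the initial state, and its gradient has $L^1$-norm at most $C_0\sum_n(3/4)^n=4C_0$. Consequently each $V_T$ is $4C_0$-Lipschitz.

The next lemma provides the bets of Player 1 inside one class.

\begin{lem}\label{bets}
Let $M_0$ be a rational, irreducible and aperiodic Markov matrix on $K_0$, with rank greater than $D$ and invariant law $p^*$. There exist a finite set $\cM$, probabilities $p_m(w)\in\Delta(K_0)$ for $m\in\cM$ and $w\in\R^D$ with $\|w\|\le1$, and a function $\Theta:K_0\times\cM\times\R^D\to\R$, affine with rational coefficients in its last variable, such that for all $m,w,w'$:

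(i) $p^*$ and $p_m(w)M_0$ belong to the convex hull of $\{p_{m'}(w'):m'\in\cM\}$;

(ii) if $b=p_m(w)M_0$, then for all $\hat m\in\cM$ and $y,y'\in Y$,
\[\sum_kb^k\big(\Theta(k,\hat m,y')-\Theta(k,m,y)\big)\ge\langle w,y-y'\rangle.\]
\end{lem}

\pf Let $H=\{u\in\R^{K_0}:\sum_ku^k=0\}$. We have $uM_0^t\to0$ for $u\in H$, so there are a norm $|\cdot|$ on $H$ and $\gamma<1$ with $|uM_0|\le\gamma|u|$. Fix $\gamma'\in(\gamma,1)$, and $\varepsilon>0$ such that $p^*+u\in\Delta(K_0)$ whenever $|u|\le2\varepsilon$. Choose finitely many rational vectors $(u_m)_{m\in\cM}$ in $H$, of norm at most $\varepsilon$, whose convex hull contains the ball of radius $\gamma'\varepsilon$. Put $b_m=(p^*+u_m)M_0$, which is rational. Let $\delta>0$ be a lower bound for the Euclidean distances between distinct points of $\{b_m:m\in\cM\}$.

Since $\R^{K_0}=H\oplus\R p^*$ and $M_0$ preserves both summands, $HM_0$ has dimension at least $D$. So there is a rational $D\times K_0$ matrix $Z$, with rows in $H$, such that $ZM_0$ has rank $D$. After scaling $Z$ we have, for $\|w\|\le1$,
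\[|wZ|\le(\gamma'-\gamma)\varepsilon/2,\qquad\|wZM_0\|_2\le\delta/4.\]
Define $p_m(w)=p^*+u_m+wZ$. The vectors $-w'Z$ and $u_mM_0+wZM_0-w'Z$ have norm at most $\gamma'\varepsilon$. They are thus convex combinations of the $u_{m'}$, which proves (i).

Let $\psi$ be a rational $K_0\times D$ matrix with $ZM_0\psi=\mathrm{Id}$, and let $\psi_k$ be its $k$-th row. For an integer $\Lambda_0$, put
\[\Theta(k,m,y)=\Lambda_0\big(\|b_m\|_2^2-2b_m^k\big)-\langle\psi_k-b_m\psi,y\rangle.\]
In (ii) we have $b=b_m+wZM_0$, so $(b-b_m)\psi=w$. The left-hand side equals
\[\langle w,y-y'\rangle+\Lambda_0\big(\|b-b_{\hat m}\|_2^2-\|b-b_m\|_2^2\big)-\langle(b_m-b_{\hat m})\psi,y'\rangle.\]
If $b_{\hat m}=b_m$, the last two terms vanish. Otherwise the coefficient of $\Lambda_0$ is at least $(3\delta/4)^2-(\delta/4)^2=\delta^2/2$, and the last term is bounded independently of $\Lambda_0$. So (ii) holds for $\Lambda_0$ large. \fin

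\begin{pro}\label{simul}
Fix a format of dimension $D$. Let $M,N$ be recurrent and aperiodic with $R+S-2=d$, and assume that $M$ is rational with rank greater than $D$ on each class. There are finite sets $I,J$ such that, from any linear problem of this format, one can compute a rational payoff function $g$ with the following property. If the problem has value $u$, then $\hat v(p,q)=u(x(p,q))$ for all $(p,q)$.
\end{pro}

\pf By Theorem \ref{thmGR}, we may assume that $p=\sum_r\lambda(p)^rp^*(r)$. We take $x=x(p,q)$, and we prove that $T\hat v_T(p,q)-V_T(0)$ is bounded in $T$.

\medskip
\noindent(1) {\it The game.} Apply Lemma \ref{bets} to each class $K(r)$, obtaining $\cM_r$, $p^r_m(w)$ and $\Theta_r$. Put $\cM=\prod_r\cM_r$. For $k\in K(r)$ and $m=(m^1,\dots,m^R)\in\cM$, write
\[\Theta(k,m,y)=\Theta_r(k,m^r,y),\qquad\overline\Theta(k,m,y)=\sum_{k'}M_{k,k'}\Theta(k',m,y).\]
An action of Player 1 is a triple $(a,e,m)\in A\times\{0,1\}^\nu\times\cM$. An action of Player 2 is a triple $(\hat m,y,\beta)$. Here $\hat m\in\cM$, $y\in\{-1,1\}^D$, and $\beta$ assigns a sign $\beta(a,\omega)\in\{-1,1\}$ to each control $a$ and each binary word $\omega$ of length less than $\nu$.

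If $\pi_n=1/2$, put $\chi_n(k,l)=1/2$. If $\pi_n$ is a coordinate of $x$, let $\chi_n(k,l)$ be the indicator of the corresponding class of $K$ or $L$. Choose an integer $\Lambda\geq 1$ larger than $2\max_{a,e}\max_Y|G_{a,e}|+8C_0$. With $e^{<n}=(e^1,\dots,e^{n-1})$, the payoff is
\begin{equation}\label{payoff}
\begin{split}
g=G_{a,e}(y)&+\Lambda\sum_{n=1}^\nu\beta(a,e^{<n})\big(\chi_n(k,l)-e^n\big)\\
&+\Lambda\Big(\Theta(k,\hat m,y)-\overline\Theta\big(k,m,F_{a,e}(y)\big)\Big).
\end{split}
\end{equation}
If both strategies are non revealing, then $\E[\chi_n(k_t,l_t)\,|\,h_t]=\pi_n$. The actions of stage $t$ belong to $h_t$, so we may replace $\chi_n$ by $\pi_n$ in all expected payoffs. We do so below.

\medskip
\noindent(2) {\it Player 2 guarantees $V_T(0)+O(1)$.} Define $\bar y_1=0$ and $\bar y_{t+1}=F_{a_t,e_t}(\bar y_t)$, and put
\[Q_t(a,e)=G_{a,e}(\bar y_t)+V_{T-t}(F_{a,e}(\bar y_t)).\]
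The oscillation of $Q_t$ is at most $\Lambda$. Averaging over the bits one at a time, we can write for all $a$ and $e$
\[Q_t(a,e)=\E_{e'}Q_t(a,e')+\Lambda\sum_n\bar\beta_t(a,e^{<n})(e^n-\pi_n),\qquad|\bar\beta_t|\le1.\]
Here $\Lambda\bar\beta_t(a,\omega)$ is the difference between the averages of $Q_t(a,\cdot)$ over the continuations of the words $\omega1$ and $\omega0$.

At stage $t$, Player 2 announces $\hat m_t=m_{t-1}$, with $m_0$ arbitrary. She draws fresh random signs $y_t$ and $\beta_t$ with means $\bar y_t$ and $\bar\beta_t$. This strategy ignores her states, so it is non revealing. Let Player 1 use any non revealing strategy. Since \eqref{payoff} is affine in $(y,\beta)$, we may replace $(y_t,\beta_t)$ by $(\bar y_t,\bar\beta_t)$ in expectations. The first two terms of \eqref{payoff} then add up to
\[\E_{e'}Q_t(a_t,e')-V_{T-t}(\bar y_{t+1})\le V_{T-t+1}(\bar y_t)-V_{T-t}(\bar y_{t+1}),\]
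and their sum over $t\le T$ is at most $V_T(0)$. The third term is
\[\Lambda\big(\Theta(k_t,m_{t-1},\bar y_t)-\overline\Theta(k_t,m_t,\bar y_{t+1})\big).\]
The pair $(m_t,\bar y_{t+1})$ is a function of $h_t$, so the Markov property gives $\E\,\overline\Theta(k_t,m_t,\bar y_{t+1})=\E\,\Theta(k_{t+1},m_t,\bar y_{t+1})$. The expectations of the third terms telescope, and their sum is bounded.

\medskip
\noindent(3) {\it A non revealing strategy of Player 1.} Fix an optimal plan for the $T$-step problem starting at $0$. Given $e_1,\dots,e_t$, let $W_t(y)$ be the expected reward of this plan over steps $t+1,\dots,T$, if the state at step $t+1$ were $y$. This function is affine. Write its gradient as $\Lambda w_t$, so that $\|w_t\|\le1$. We have $W_T=0$, $W_0(0)=V_T(0)$, and for all $y$
\begin{equation}\label{bellman}
W_{t-1}(y)=\E_{e_t}\big[G_{a_t,e_t}(y)+W_t(F_{a_t,e_t}(y))\big].
\end{equation}

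Player 1 runs one stationary chain $(k^r_t)_t$ in each class $K(r)$. In his true class he uses the true chain, and in the other classes he simulates independent chains. These $R$ chains are then independent of each other and of the true class. At stage $t$ he takes $a_t$ from the plan, and draws $e_t$ with fresh independent bits of means $\pi_n$. For each $r$ separately, he then draws $m_t^r$ from $k_t^r$ by the splitting procedure, so that the posterior law of $k^r_t$ is $p^r_{m^r_t}(w_t)$.

Let us check by induction that this is possible. Given $h_{t-1}$ and $e_t$, the variables $k_t^1,\dots,k_t^R$ are independent. The law of $k_t^r$ is $p^*(r)$ if $t=1$, and $p^r_{m^r_{t-1}}(w_{t-1})M$ otherwise. By Lemma \ref{bets}(i), it is a convex combination of the required posteriors. Separate splittings preserve independence. Finally, the actions are a function of the $R$ chains and of independent randomization, and do not involve the true class. So the strategy is non revealing.

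\medskip
\noindent(4) {\it This strategy guarantees $V_T(0)-O(1)$.} Let Player 2 use any non revealing strategy, and denote her realized actions by $(\hat m_t,y_t,\beta_t)$. Put $y_t^+=F_{a_t,e_t}(y_t)\in Y$. The second term of \eqref{payoff} has mean zero, because $e_t^n$ has mean $\pi_n$ given $(h_{t-1},j_t,e_t^{<n})$.

Given $h_t$, $j_{t+1}$ and the true class $r$, the law of $k_t$ is $p^r_{m_t^r}(w_t)$, and that of $k_{t+1}$ is $p^r_{m_t^r}(w_t)M$. So for $t<T$, Lemma \ref{bets}(ii) gives
\begin{align*}
\Lambda\,\E\big[\Theta(k_{t+1},\hat m_{t+1},y_{t+1})-\overline\Theta(k_t,m_t,y_t^+)\big]&\ge\Lambda\,\E\langle w_t,y_t^+-y_{t+1}\rangle\\
&=\E\big[W_t(y_t^+)-W_t(y_{t+1})\big].
\end{align*}
Up to two bounded boundary terms, the expected total payoff is therefore at least
\[\sum_{t=1}^T\E\big[G_{a_t,e_t}(y_t)+W_t(y_t^+)\big]-\sum_{t=1}^{T-1}\E\,W_t(y_{t+1}).\]
The bits $e_t$ are independent of $(h_{t-1},y_t)$. By \eqref{bellman}, the $t$-th term of the first sum is $\E\,W_{t-1}(y_t)$. The whole expression equals $\E\,W_0(y_1)\ge V_T(0)-4C_0$. \fin

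\section{The values of linear control problems}

We now fix $d$ and forget the game. In this section and in sections 8.1 to 8.3, the letters $i,j,k$ no longer denote actions or states.

\begin{rem}\label{closure}\rm
(a) Values of linear problems can be added. One runs the problems side by side, with independent bits, and adds the rewards. Values can also be multiplied by a positive rational and shifted by a rational, by changing the rewards.

(b) In Definition \ref{deflin}, it is enough that the linear parts of the $F_{a,e}$ be block lower triangular for a common decomposition of the coordinates, with diagonal blocks of norm at most $1/2$. Indeed, multiply the coordinates of the $n$-th block by $\theta^n$ for a small rational $\theta$. This brings the norms below $3/4$. Multiplying all coordinates by another small rational then brings the constant terms below $1/4$.
\end{rem}

For $t\in[0,1)^d$ and $j\ge0$, write $t=2^{-j}(k_j(t)+U_j(t))$, with $k_j(t)\in\{0,\dots,2^j-1\}^d$ and $U_j(t)\in[0,1)^d$.

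\begin{defi}
An array is a family of numbers $b(j,k)\in\{0,1\}$, for $j\ge0$ and $k\in\{0,\dots,2^j-1\}^d$. It is admissible if $b(j,k)$ can be computed from the binary expansions of $2^j$ and $k$ in space $o(\sqrt j)$.

A kernel is a product $\cK(x,t)=\prod_{i=1}^d\cK_i(x_i,t_i)$, where each factor is one of $1$, $x_i$ and $(x_i-t_i)^+$.
\end{defi}

The first step is to verify the entries of an admissible array through a short dialogue. It is essential that the dialogue and its length, up to an additive constant, do not depend on the array.

\begin{lem}\label{dialogue}
There are positive integers $H,c_1,\dots,c_H$ and a polynomial $P$ with integer coefficients, depending only on $d$, such that for each admissible array $b$ there are positive integers $\mu,\ell_0$ with the following property.

Fix $j,k$ and $\hat b\in\{0,1\}$, and put $\ell=\ell_0+j$. Consider a game in $H$ consecutive blocks, block $i$ having $c_i\ell$ rounds. In each round a prover announces a bit, and then a challenger announces a bit. Let $\eta_i$ and $\xi_i$ be the integers whose binary digits are announced in block $i$ by the prover and by the challenger, the most significant digit coming first. The prover wins if
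\[P(\mu,2^{\ell_0},2^j,k,\hat b,\eta,\xi)=0.\]
Then the prover has a winning strategy if and only if $\hat b=b(j,k)$.
\end{lem}

The next proposition is the main step of the construction.

\begin{pro}\label{core}
There is an integer $\kappa\ge1$, depending only on $d$, with the following property. For every $\alpha\in\N^d$, every sign $\varepsilon$, every kernel $\cK$ and every admissible array $b$, the function
\[u(x)=\varepsilon\sum_{j\ge0}2^{-\kappa j}\int_{[0,1)^d}b(j,k_j(t))\,U_j(t)^\alpha\,\cK(x,t)\,dt\]
is the value of a linear problem, whose format depends only on $d$ and $\alpha$. For fixed $\alpha,\varepsilon,\cK$, the problem can be computed from the integers $\mu,\ell_0$ of Lemma \ref{dialogue}.
\end{pro}

Since $\kappa$ does not depend on $\alpha$, we are free to use Taylor expansions of order $\kappa$. This leads to the following statement.

\begin{pro}\label{smooth}
Put $\kappa_0(d)=\kappa+2d$. There is a format, depending only on $d$, such that every $f:[0,1]^d\to\R$ of class $C^{\kappa_0(d)}$ and computable in space $o(\sqrt n)$ is the value of a linear problem of this format.
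\end{pro}

These three results are proved in the Appendix. Let $D(d)$ be the dimension of the format in Proposition \ref{smooth}. Theorem \ref{main} then follows from Propositions \ref{simul} and \ref{smooth}, together with Theorem \ref{thmGR}.

\section{Open Questions}

We have made no attempt to estimate $D(d)$. Example B shows that rank $2$ is enough to produce singular limit values. We do not know whether it is enough for undecidability, and in particular whether Corollary \ref{cor1}(b) holds for the chain of Renault's example.

Theorem \ref{main} gives a sufficient condition and not a characterization. It would be natural to include all smooth functions computable in polynomial time. Our construction does not reach them, because a dialogue of length $\ell$ is discounted by a factor exponential in $\ell$. It would also be interesting to know how much smoothness is really needed, and whether some Lipschitz function computable in logarithmic space fails to be a non revealing limit value.

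\section{Appendix}

\subsection{Proof of Lemma \ref{dialogue}}

\noindent(1) {\it One relation for all the arrays.} Fix a universal Turing machine $\mathbf U$. When the machine with code $\mu$ uses space $s$ on an input of length $n$, the machine $\mathbf U$ simulates it in space $C_\mu(s+\log(n+2))$, with $C_\mu$ computable from $\mu$.

Let $\mathcal R$ be the set of tuples $w=(\mu,\theta,z,k,\hat b)\in\N^{d+4}$ such that $\mathbf U$, run on $(\mu,z,k)$, outputs $\hat b$ and uses at most $\sqrt{|w|}$ work cells. Here $|w|$ is the total binary length of $w$, and $\theta$ only serves as padding. The set $\mathcal R$ is decidable in space $O(\sqrt{|w|})$, a counter being used to detect loops.

Let $\mu$ be the code of a machine computing the admissible array $b$. If $\ell_0$ is large enough, then $\mu\le2^{\ell_0}$ and
\begin{equation}\label{padding}
\text{for all $j,k$, the run of $\mathbf U$ on $(\mu,2^j,k)$ uses at most $\sqrt{\ell_0+j}$ cells.}
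\end{equation}
Fix any such $\ell_0$. The tuple $w=(\mu,2^{\ell_0},2^j,k,\hat b)$ then belongs to $\mathcal R$ if and only if $\hat b=b(j,k)$. Its entries are at most $2^\ell$, and $\ell$ can be read from $w$.

\medskip
\noindent(2) {\it The first block.} Fix a machine deciding $\mathcal R$ in space $O(\sqrt{|w|})$. We may assume that it has a single accepting configuration, in which it stays forever. On input $w$, its configurations (state, work tape and head positions) are coded by words of length $s=C\lceil\sqrt\ell\rceil$, where the integer $C$ depends only on $d$. So $w\in\mathcal R$ if and only if the initial configuration leads to the accepting one in exactly $2^s$ steps.

Start from this pair of configurations, and repeat $s$ times the following. The prover writes a word of length $s$, which he claims is the configuration halfway between the two. The challenger keeps either the first or the second half as the new pair. The prover wins if the final pair is one step of the machine on input $w$. If the current claim is true, he can make both halves true. If it is false, at least one half is false. Hence he has a winning strategy if and only if $w\in\mathcal R$.

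This dialogue takes $s^2\le c_1\ell$ rounds for a constant integer $c_1$, unused bits being ignored. Its winner can be determined from $(w,\eta_1,\xi_1)$ in linear time. Indeed, one copies $s$ words of length $s$, reads one symbol of $w$, and checks one transition.

\medskip
\noindent(3) {\it The other blocks.} By Theorem \ref{bounded}, the winning condition of (2) is a fixed bounded formula in $(w,\eta_1,\xi_1)$. Put it in prenex form. Its free variables are at most $2^{c_1\ell}$, so all the bounds of its quantifiers are less than $2^{c'\ell}$ for a constant $c'$. We may thus let each quantified variable range over $\{0,\dots,2^{c'\ell}-1\}$, and write its original bound in the quantifier-free part.

The quantifier-free part can be written with conjunctions and disjunctions of conditions $Q\ge0$, where the $Q$ are integer polynomials. Each such condition is equivalent to $\exists z<2^{c''\ell}:Q-z=0$, with a new variable $z$ and a constant $c''$. A conjunction of equations is expressed by a sum of squares, and a disjunction by a product. We obtain a prenex formula ending with a single equation $P=0$.

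Give one block to each quantified variable, in the order of the prefix. An existential variable is the $\eta_i$ of its block, and a universal variable is the $\xi_i$ of its block. The other integer of the block is ignored. After the first block, the prover can force $P=0$ if and only if he has won the dialogue of (2). \fin

\subsection{Proof of Proposition \ref{core}}

Take $\mu,\ell_0$ from Lemma \ref{dialogue}, and put $c=c_1+\dots+c_H$. We first describe a discounted problem, called an episode, and then embed it in a linear problem. The proof has four parts.

\medskip
\noindent(1) {\it The episode.} A point $U\in[0,1]^d$ is given and known to the controller. At each step he chooses a letter in a fixed finite alphabet, and then fair bits $e^0,e^1,\dots,e^d$ are drawn. The episode keeps numerical registers $j,z,z',k,\hat b,s,\eta,\xi,n$. Initially $z=z'=1$ and all the other registers are $0$. It goes through the following phases.

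\begin{itemize}
\item {\it Sampling.} The letters are ignored. If $e^0=0$, then $j\leftarrow j+1$, $z\leftarrow2z$, $z'\leftarrow z'/2$, and $k_i\leftarrow2k_i+e^i$ for $1\le i\le d$. The phase ends at the first step where $e^0=1$.
\item {\it Claim.} In one step, the controller sets $\hat b\in\{0,1\}$ and $s\in\{0,1\}^d$.
\item {\it Proof.} At each step he either stops, or names a block $i\in\{1,\dots,H\}$ and a bit $a^0$. In the second case, $\eta_i\leftarrow2\eta_i+a^0$, $\xi_i\leftarrow2\xi_i+e^0$ and $n_i\leftarrow n_i+1$. If he names a block smaller than the previous one, the episode ends with no reward. If he stops, it ends with the reward $\Phi$ below.
\end{itemize}

The sampling phase lasts $j+1$ steps. The level $j$ has probability $2^{-j-1}$, and given $j$ the index $k$ is uniform. After this phase $z=2^j$ and $z'=2^{-j}$. Put $\ell=\ell_0+j$ and $X=z'(k+U)\in[0,1]^d$. Let $\widetilde\cK$ be the product $\cK(x,X)$ in which each factor $(x_i-X_i)^+$ is replaced by $s_i(x_i-X_i)$. Define
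\begin{align*}
\mathrm{Err}&=P(\mu,2^{\ell_0},z,k,\hat b,\eta,\xi)^2+\sum_{i=1}^H(n_i-c_i\ell)^2,\\
\Psi&=\sum_{i=1}^d\Big(s_i(x_i-X_i)-\frac{x_i^2}2\Big)+\varepsilon\,\hat b\,U^\alpha\,\widetilde\cK,\\
\Phi&=1-2\,\mathrm{Err}+\delta\,\Psi,\qquad\text{where }\delta=\frac{2^{-c\ell_0}(z')^c}{4(2d+1)}.
\end{align*}
A reward obtained at step $t$ is weighted by $\rho^{t-1}$, where $\rho\in(0,1)$ will be chosen in part (3). Let $\mathrm{Val}(U)$ be the best expected weighted reward.

\medskip
\noindent(2) {\it The value of the episode.} Fix $U,j,k$. We have $|\Psi|\le2d+1$, hence $|\delta\Psi|\le2^{-c\ell}/4$. The number $\mathrm{Err}$ is a nonnegative integer, so stopping with $\mathrm{Err}\ne0$ gives a negative reward. Stopping with $\mathrm{Err}=0$ means that the controller has played and won the game of Lemma \ref{dialogue}, with the bits $e^0$ as the challenger. This can happen only at step $j+c\ell+3$, which has weight $\rho^{j+c\ell+2}$.

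Suppose that $\hat b=b(j,k)$. The controller can then ensure $\mathrm{Err}=0$, and it remains to maximize $\Psi$ over $s$. Changing $s_i$ to $\mathbf 1_{\{x_i>X_i\}}$ increases the first sum by $|x_i-X_i|$. It changes the last term by at most this amount, since all its other factors have modulus at most $1$. So the maximum is
\[\Psi^*=\sum_i\Big((x_i-X_i)^+-\frac{x_i^2}2\Big)+\varepsilon\,b(j,k)\,U^\alpha\,\cK(x,X).\]

Suppose that $\hat b\ne b(j,k)$. The challenger has a pure winning strategy, and the first $c\ell$ random bits of the proof phase follow it with probability $2^{-c\ell}$. So the controller stops with $\mathrm{Err}=0$ with probability at most $1-2^{-c\ell}$. His expected weighted reward is at most $\rho^{j+c\ell+2}$ times
\[(1-2^{-c\ell})(1+2^{-c\ell}/4)\le1-2^{-c\ell}/4\le1+\delta\Psi^*.\]
A true claim is thus optimal, and
\[\mathrm{Val}(U)=\sum_{j\ge0}2^{-j-1}\rho^{j+c\ell+2}\big(1+\delta\,\E_k\Psi^*\big).\]
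This is a continuous function of $U$. If $U$ is uniform, then $X$ is uniform for each $j$, and the first sum in $\Psi^*$ has mean zero. The last term of $\Psi^*$ appears with a coefficient proportional to $(2^{-1}\rho^{c+1}2^{-c})^j$. If $\rho$ is a power of $1/2$ and $\kappa$ is defined by $2^{-\kappa}=(\rho/2)^{c+1}$, we obtain
\begin{equation}\label{val}
\int_{[0,1]^d}\mathrm{Val}(U)\,dU=A_0+A_1u(x),
\end{equation}
with the rational constants
\[A_0=\frac{\rho^{c\ell_0+2}}{2-\rho^{c+1}},\qquad A_1=\frac{\rho^{c\ell_0+2}\,2^{-c\ell_0}}{8(2d+1)}.\]

\medskip
\noindent(3) {\it Linearization and choice of $\rho$.} The reward $\Phi$ is a polynomial with rational coefficients in the registers, in $U$ and in $x$. Its degree in the registers is at most a number $\Delta$ depending only on $d$. Its degree in $U$ is at most $|\alpha|+d$, and its degree in each $x_i$ is at most $2$.

Call {\it mode} the current phase together with, in the proof phase, the last block named (initially $1$). Let $\mathbf z$ be the vector of all products of the indicator of a mode by a monomial of degree at most $\Delta$ in the registers. After the end of the episode we put $\mathbf z=0$. Given the letter $a$, the bits $e$ and the mode, the next mode is determined and the registers undergo an affine map. Such a map does not raise degrees. Hence one step replaces $\mathbf z$ by $\mathsf M_{a,e}\mathbf z$, for rational matrices $\mathsf M_{a,e}$.

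These matrices and the initial vector $\mathbf z_1$ depend only on $d$, because $\mu,\ell_0,\alpha,\varepsilon,\cK$ and $U$ appear only in the reward. Let $\Gamma\ge1$ bound the norms of the matrices, as operators for the sup norm. We take for $\rho$ a power of $1/2$ such that $4\rho\Gamma\le1$. Then $\kappa$ depends only on $d$.

Let $\mathbf u(U)$ be the vector of monomials of degree at most $|\alpha|+d$ in $U$. The reward of a step is a linear function of $\mathbf z\otimes\mathbf u(U)$, whose coefficients depend on the letter and are polynomials in $x$. Draw two extra bits $\zeta_i,\zeta'_i$ of mean $x_i$ for each $i$. In these coefficients, replace $x_i^2$ by $\zeta_i\zeta_i'$, and a first power $x_i$ by $\zeta_i$. The bits are drawn after the letter is chosen, so expected rewards are unchanged. The coefficients are now rational functions of the letter and of the bits alone.

\medskip
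\noindent(4) {\it Repeating the episode.} We define a linear problem with state $(y',y'')$, initially $0$. Besides the bits above, each step uses $d$ fair bits $e'$ and one fair reset bit.

The vector $y'$ lists the nonconstant monomials of degree at most $|\alpha|+d$ of a point $U^\circ$, which evolves by $U^\circ\leftarrow(U^\circ+e')/2$. This is an affine update of $y'$. The vector $y''$ evolves by
\[y''\leftarrow\begin{cases}\mathbf z_1\otimes(1,y')&\text{if the reset bit is }1,\\2\rho\,(\mathsf M_{a,e}\otimes\mathrm{Id})\,y''&\text{otherwise.}\end{cases}\]
The reward is the linear function of part (3), applied to the current $y''$. Group the coordinates of $y'$ by increasing degree, and put $y''$ last. The linear parts are then block lower triangular. Their diagonal blocks are $2^{-n}\mathrm{Id}$ for the degrees $n\ge1$, and a block of norm at most $2\rho\Gamma\le1/2$. By Remark \ref{closure}(b), this is a linear problem after rescaling. Its format depends only on $d$ and $\alpha$.

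A reset at step $t$ starts a new episode, in which $U$ is the current value $U_t^\circ$. The $n$-th step of this episode takes place with probability $2^{-(n-1)}$, and its reward is multiplied by $(2\rho)^{n-1}$. The resulting weight is $\rho^{n-1}$, as in part (1). The bits which do not belong to the episode are independent of its future bits, so they can serve the controller only as a randomization. The conditional expected reward of the episode is therefore at most $\mathrm{Val}(U_t^\circ)$, with equality under optimal play.

The controls affect neither the resets nor $U^\circ$. The reward at the $n$-th step of an episode is $O((2\rho\Gamma)^n)=O(2^{-n})$, so cutting the last episode at step $T$ has a bounded effect. It follows that
\[V_T(0)=\frac12\sum_{t=1}^T\E\,\mathrm{Val}(U_t^\circ)+O(1).\]
The point $U_t^\circ$ is uniform on the dyadic grid of mesh $2^{1-t}$ in $[0,1)^d$. By continuity of $\mathrm{Val}$ and \eqref{val}, $V_T(0)/T$ converges to $(A_0+A_1u(x))/2$. Replacing each reward $G$ by $(2G-A_0)/A_1$ gives the value $u$. All the operations are explicit in $\mu$ and $\ell_0$. \fin

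\subsection{Proof of Proposition \ref{smooth}}

After dividing $f$ by a power of $2$, we may assume that all its partial derivatives of order at most $\kappa_0=\kappa+2d$ are bounded by $1$. The constants $C_1$ and $B$ below depend only on $d$.

\medskip
\noindent(1) {\it Reduction to kernels.} Apply in each variable the formula
\[\phi(x)=\phi(0)+x\phi'(0)+\int_0^1(x-t)^+\phi''(t)\,dt.\]
This gives
\[f(x)=\sum_{\gamma\in\{0,1,2\}^d}\int_{[0,1)^d}\cK^\gamma(x,t)\,\psi_\gamma(t)\,dt.\]
The $i$-th factor of the kernel $\cK^\gamma$ is $1$, $x_i$ or $(x_i-t_i)^+$ according as $\gamma_i$ is $0$, $1$ or $2$. The function $\psi_\gamma(t)$ is $\partial^\gamma f$, evaluated at the point obtained from $t$ by setting $t_i=0$ whenever $\gamma_i\ne2$. It is of class $C^\kappa$, and its derivatives of order at most $\kappa$ are bounded by $1$.

The derivatives of $f$ of order less than $\kappa_0$ are computable in space $o(\sqrt n)$. Indeed, use one-sided finite differences pointing into the cube, with step $2^{-n-O(1)}$. The error is bounded by a constant times the step, and one needs a fixed number of values of $f$ with $O(n)$ digits. The same conclusion follows for the derivatives of order less than $\kappa$ of each $\psi_\gamma$.

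\medskip
\noindent(2) {\it A series with bounded integer coefficients.} Fix $\psi=\psi_\gamma$. For $|\alpha|<\kappa$, we can compute in space $o(\sqrt j)$ an integer $m_\alpha(j,k)$ at distance at most $2$ from
\[2^{(\kappa-|\alpha|)j}\,\partial^\alpha\psi(2^{-j}k)/\alpha!.\]
Put $Q_{j,k}(U)=\sum_{|\alpha|<\kappa}m_\alpha(j,k)U^\alpha$. By Taylor's formula,
\begin{equation}\label{taylor}
\big|2^{\kappa j}\psi(2^{-j}(k+U))-Q_{j,k}(U)\big|\le C_1\qquad\text{for }U\in[0,1]^d.
\end{equation}
Let $\widetilde Q_{0,0}=Q_{0,0}$. For $j\ge1$, write $k=2k'+\epsilon$ with $\epsilon\in\{0,1\}^d$, and let
\[\widetilde Q_{j,k}(U)=Q_{j,k}(U)-2^\kappa Q_{j-1,k'}\big((U+\epsilon)/2\big).\]
These polynomials have degree less than $\kappa$, so their coefficients are integers. By \eqref{taylor} they are bounded on the cube by $1+(1+2^\kappa)C_1$. As norms on a finite-dimensional space are equivalent, their coefficients lie in $\{-B,\dots,B\}$ for some integer $B\geq 1$. By telescoping and \eqref{taylor}, we have uniformly in $t\in[0,1)^d$
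\[\psi(t)=\sum_{j\ge0}2^{-\kappa j}\,\widetilde Q_{j,k_j(t)}(U_j(t)).\]

\medskip
\noindent(3) {\it Conclusion.} Consider $\gamma$, $\alpha$ with $|\alpha|<\kappa$, a sign $\varepsilon$, and $n\in\{1,\dots,B\}$. Let $b(j,k)$ be $1$ if the coefficient of $U^\alpha$ in the polynomial $\widetilde Q_{j,k}$ associated to $\psi_\gamma$ equals $\varepsilon n$, and $0$ otherwise. This array is admissible. Let $u_{\gamma,\alpha,\varepsilon,n}$ be the function of Proposition \ref{core} for $\alpha$, $\varepsilon$, $\cK^\gamma$ and this array. Parts (1) and (2) give
\begin{equation}\label{sum}
f=\sum_{\gamma,\alpha,\varepsilon,n}n\,u_{\gamma,\alpha,\varepsilon,n}.
\end{equation}
The set of indices and the format of each term depend only on $d$. We conclude with Remark \ref{closure}(a). \fin

\subsection{Proof of Corollaries \ref{cor1} and \ref{cor2}}

In Corollary \ref{cor1} we have $d=0$, so $\hat v$ is constant and $v=\hat v$. Part (a) is then Theorem \ref{main}.

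For part (b), take a Turing machine $\mathcal T$. Let $b(j)=1$ if $\mathcal T$ halts on the empty input within $\log_2(j+1)$ steps, and $b(j)=0$ otherwise. From $\mathcal T$ we can compute a code $\mu$ for this array, and a constant $C$ such that $\mathbf U$ computes $b(j)$ in space $C\log(j+2)$. So we can compute an integer $\ell_0$ satisfying $\mu\le2^{\ell_0}$ and \eqref{padding}. In \eqref{sum}, use this array for the term with $\varepsilon=1$ and $n=1$, and the zero array for the other terms. Propositions \ref{core} and \ref{simul} compute rational payoffs, on the action sets of part (a), with limit value $\sum_j2^{-\kappa j}b(j)$. This number is positive if and only if $\mathcal T$ halts.

\medskip
We turn to Corollary \ref{cor2}, where $d=1$ and $x=\lambda(p)^1$. To a binary word $w$ of length $\ell\ge1$, read as an integer, associate
\[x_w=2^{-\ell-1}+2^{-2\ell-1}(w+\tfrac12).\]
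The open intervals with center $x_w$ and radius $2^{-2\ell-2}$ are pairwise disjoint. Define numbers $\epsilon_w$ as follows. If $w=0w'$ and $w'$ codes a true quantified Boolean formula, then $\epsilon_w=2^{-\ell^3}$. If $w=1w'$ and the machine with code $w'$ halts on the empty input after exactly $t$ steps, then $\epsilon_w=2^{-\ell^3-2^t}$. In all other cases $\epsilon_w=0$. With $\phi(t)=((1-t^2)^+)^{\kappa_0(1)+1}$, put
\[f_0(x)=\sum_w\epsilon_w\,\phi\big(2^{2\ell+2}(x-x_w)\big).\]
The series converges in $C^{\kappa_0(1)}$, because $2^{-\ell^3}$ decreases faster than any exponential.

At a given point at most one term is nonzero. To compute $n$ digits, this term matters only if $\ell^3\le n+2$, and a halting time $t$ matters only if $2^t\le n+2$. Quantified Boolean formulas are evaluated in linear space. So $f_0$ is computable in space $O(n^{1/3}\log n)$.

Choose an integer $C$ such that $f(x)=f_0(x)-Cx^2$ is concave, and apply Theorem \ref{main} to $f$. We obtain $v(p)=f(\lambda(p)^1)$, and $f(x_w)=\epsilon_w-Cx_w^2$. Comparing $f(x_{1w'})$ with $-Cx_{1w'}^2$ solves the halting problem, which proves (a). Computing $f(x_{0w'})$ within $2^{-\ell^3-2}$ evaluates the formula $w'$, which proves (b). Finally $\{x:f(x)>-Cx^2\}$ has infinitely many connected components, which proves (c). \fin

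\subsection{Proof of Theorem \ref{lip}}

Optimality was shown in example C. To prove the bound, write $\lambda=\lambda(p)$ and $\lambda'=\lambda(p')$, and let $\sigma$ be non revealing at $p$. We construct a strategy $\sigma'$ for the initial law $p'$.

After observing $k_1\in K(r)$, Player 1 draws a virtual initial state $\tilde k_1$. If $\lambda^r>0$, he uses a maximal coupling between the conditional laws of $p'$ and $p$ on $K(r)$. If $\lambda^r=0$, he draws $\tilde k_1$ independently with law $p$. If $\tilde k_1=k_1$, the virtual chain is the true chain. Otherwise he simulates an independent chain starting from $\tilde k_1$. In both cases he plays $\sigma$ along the virtual chain.

Given the true class, the virtual chain has transition matrix $M$, and its initial law is either $p$ or $p$ conditioned on a class. Since $\sigma$ is non revealing at $p$, all these initial laws induce the same law on histories. So $\sigma'$ is non revealing at $p'$.

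For $k\in K(r)$, the event $\{k_1=\tilde k_1=k\}$ has probability
\[\mu^k=\min\big(p'^k,\;p^k\lambda'^r/\lambda^r\big),\]
with $\mu^k=0$ if $\lambda^r=0$. Fix $\tau$, and let $\gamma^k\in[-1,1]$ be the payoff of $(\sigma,\tau)$ when the initial state of Player 1 is $k$. Then $\gamma_T^{p',q}(\sigma',\tau)\ge\sum_k\mu^k\gamma^k-(1-\sum_k\mu^k)$, and therefore
\[\gamma_T^{p,q}(\sigma,\tau)-\gamma_T^{p',q}(\sigma',\tau)\le\sum_k|p^k-\mu^k|+\sum_k(p^k-\mu^k)=2\sum_k(p^k-\mu^k)^+.\]
The classes with $\lambda^r=0$ contribute nothing to the last sum. In the other classes,
\[(p^k-\mu^k)^+\le(p^k-p'^k)^++p^k\big(1-\lambda'^r/\lambda^r\big)^+.\]
Summing over $k$, the difference of payoffs is at most $\|p-p'\|+\|\lambda-\lambda'\|$. This holds for every $\tau$, and the set of non revealing strategies of Player 2 does not depend on $p$. Taking $\sigma$ optimal bounds $\hat v_T(p,q)-\hat v_T(p',q)$ by the same quantity. We conclude by exchanging $p$ and $p'$, and then the roles of the players. \fin

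\end{document}
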